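\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\out}{\mathsf{M}_{\mathrm{out}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\vm}{v_{\max}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{A Short Proof for Online Knapsack and Budgeted Truthful Bipartite Matching in Large Random-Order Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two problems studied by Vaze are revisited: online knapsack, and truthful online bipartite matching with a budget on payments. In both, a known number of items or bidders arrive in uniformly random order. A short self-contained argument gives deterministic polynomial-time algorithms with expected values at least $\OPT/5.29-3\vm$ and $\OPT/23.83-2\vm$, respectively, where $\vm$ is the largest value of an item or edge. In a large market, where $\vm/\OPT\to0$, this yields Vaze's competitive ratios $2\eu$ and $24$, without his additional assumptions on the weights and bids. The only probabilistic tools are linearity of expectation and Markov's inequality. The algorithms differ from the original ones, and an example shows that the original matching algorithm can exceed its budget.
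\end{abstract}

\section{Introduction}

This paper concerns two online selection problems with a budget $C$. In the \emph{knapsack} problem, items with values and weights are presented one at a time. Each must be kept or discarded on the spot, and the kept items may weigh at most $C$ in total.

In \emph{truthful budgeted bipartite matching}, the right side of a graph is given and the left vertices arrive one at a time. Each shows the values of its edges and bids a price for being matched. A matched vertex must be paid at least its bid, and all payments together must stay within $C$. The bidders are strategic, so bidding one's true cost should be a dominant strategy. This models, for example, hiring crowd workers for tasks or paying wireless relays. Knapsack is the case in which no two left vertices share a neighbour and incentives are ignored.

We work in the setting of Vaze \cite{Vaze}. The instance is arbitrary, the number of arrivals is known, and their order is uniformly random. An algorithm is \emph{$a$-competitive} if its expected value is at least $\OPT/a$, where $\OPT$ is the offline optimum. The market is \emph{large} if the largest single value $\vm$ is $o(\OPT)$.

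We now review earlier work. For large markets, \cite{Vaze} states the ratio $2\eu$ for knapsack and the ratio $24$ for truthful matching. The latter improves on a bound in \cite{VC} that grows with the spread of the edge values. The argument analyses a threshold rule adapted from \cite{GNS} and proves two monotonicity properties for it. It then calls on the virtual algorithm of \cite{BIKK}, a coupling with two algorithms of \cite{KP}, and Myerson's characterization \cite{Myerson}. It also assumes that certain comparisons between weights, or between bids, go each way with probability $1/2$.

Without a large market, the knapsack ratio has been lowered from $10\eu$ \cite{BIKK} to $6.52$ \cite{KK} and $5.59$ \cite{BCFT}. Klimm and Knaack \cite{KK} also obtain a $1-\ln2$ fraction of the optimum when one item may overflow, which already beats $2\eu$ in a large market. Constant-competitive truthful mechanisms are known for hiring agents under a submodular valuation \cite{AKS,CFT}, but there a hired agent is not committed to a right vertex on arrival.

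Our proof combines two existing ideas. The first, due to Kesselheim, Radke, T\"onnis and V\"ocking \cite{KRTV13,KRTV14}, is to solve the offline problem afresh at each arrival and to bound the probability that the newcomer's part of the solution no longer fits. Hoefer and Kodric \cite{HK} use it with greedy matchings, and Reiffenh\"auser \cite{Reiff} gives a truthful version for auctions without a budget. The second comes from the offline mechanisms of Han, Wu, Huang and Cui \cite{HWHC} and Han and Lu \cite{HL}. Each seller gets one offer, roughly proportional to its value divided by the value collected so far, and the longest affordable suffix of the accepting sellers is kept.

Our contributions are as follows.
\begin{itemize}
\item For truthful matching, the main result, we obtain expected value at least $\OPT/23.83-2\vm$ on every instance, and hence the ratio $24$ once $\vm\le10^{-4}\,\OPT$. The step we add is to place the offers inside a greedy matching scan. A winner's edge and price then do not depend on its bid, so the scan can be repeated at each arrival without losing truthfulness. No threshold is learned, and no monotonicity lemma, coupling or concentration bound is needed.
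\item For knapsack, the same online lemma gives $\OPT/5.29-3\vm$, and hence the ratio $2\eu$ once $\vm\le10^{-3}\,\OPT$. In view of \cite{KK}, we claim no new ratio here.
\end{itemize}

The theorems of \cite{Vaze} are phrased for two particular algorithms. We prove their guarantees for different algorithms. The appendices show that the original ones do not meet these guarantees, even when the probability-$1/2$ assumptions hold for a uniformly random pair.

\section{Online Knapsack Problem}

We use one notation for both problems. Let $G=(L\cup R,E)$ be a bipartite graph with $|L|=n$, edge values $v(e)>0$, costs $c(\ell)\ge0$ for $\ell\in L$, and budget $C>0$. Put $\vm=\max_e v(e)$, and write $v(\sfM)$ for the total value of a set $\sfM$ of edges. A knapsack item becomes a left vertex whose cost is its weight. It has a single edge, carrying its value, to a right vertex of its own.

For $S\subseteq L$, let $\OPT(S)$ be the maximum of $\sum_e x_ev(e)$ over vectors $x\ge0$ on the edges incident to $S$ such that
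\[
\sum_{e\ni u}x_e\le1\ \text{ for every vertex }u,\qquad
\sum_{e=(\ell,r)}x_e\,c(\ell)\le C .
\]
Our benchmark $\OPT=\OPT(L)$ is thus the fractional optimum, which is at least the integral one. Note that $\OPT\le n\vm$.

\begin{assumption}[Large market]\label{ass:large}
$\vm/\OPT=o(1)$.
\end{assumption}

This is used only at the end, to turn additive bounds into ratios.

Let $\ell_1,\dots,\ell_n$ be the left vertices in their uniformly random order of arrival, and let $S_t=\{\ell_1,\dots,\ell_t\}$. An \emph{offline rule} takes a set $S\subseteq L$, with its edges and costs, and returns a matching $\sfM(S)$ between $S$ and $R$ together with prices $p_S(e)\ge0$ such that
\begin{equation}\label{eq:rule}
\sum_{e\in\sfM(S)}p_S(e)\le C .
\end{equation}
Its output must not depend on the order in which $S$ arrived. Ties are therefore always broken by fixed labels of the vertices. Algorithm~\ref{alg:repeat} turns any such rule into an online algorithm.

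\begin{algorithm}
\caption{\textsc{Repeat}}\label{alg:repeat}
\begin{algorithmic}[1]
\State {\bf Input:} $n$, $R$, $C$, and an offline rule
\State $k\gets\lceil 2n/3\rceil$, $\out\gets\emptyset$
\State Leave $\ell_1,\dots,\ell_k$ unmatched
\For{$t=k+1,\dots,n$}
  \State Apply the rule to $S_t$
  \If{$\sfM(S_t)$ contains an edge $e=(\ell_t,r)$}
    \State \% $\ell_t$ \emph{proposes} to $r$ at price $p=p_{S_t}(e)$
    \If{$r$ is free in $\out$ and $p\le$ unspent budget}
      \State Add $e$ to $\out$ and pay $p$ to $\ell_t$
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm works for two reasons.
\begin{itemize}
\item The $t$-th arrival is a uniformly random member of $S_t$, so on average it proposes a $1/t$ share of the value of $\sfM(S_t)$.
\item For the same reason, it claims at most a $1/t$ share of the budget and of each right vertex. Over the last third of the arrivals these shares add up to a small constant.
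\end{itemize}

\begin{rem}\label{rem:feasible}
By the test in Line 8, $\out$ is a matching and the payments total at most $C$, for every arrival order.
\end{rem}

The next lemma contains all the probability in the two proofs. Let
\[
\rho=1-2\ln(3/2)=0.189069\ldots
\]

\begin{lemma}\label{lem:online}
Let $\alpha,\beta\ge0$, and suppose that the offline rule satisfies $v(\sfM(S))\ge\alpha\,\OPT(S)-\beta\vm$ for all $S\subseteq L$. Then
\[
\bbE\{v(\out)\}\ge\rho\alpha\,\OPT-\Big(2\alpha+\frac{1+\beta}{2}\Big)\vm .
\]
\end{lemma}

\begin{proof}
We use throughout that
\begin{equation}\label{eq:harmonic}
\sum_{s=k+1}^{n}\frac1s\le\ln\frac nk\le\ln\frac32<\frac12 .
\end{equation}
Fix $t>k$ and put $h_t=\sum_{s=k+1}^{t-1}2/s$, so that $0\le h_t<1$.

Condition on $S_t$ and $\ell_t$, and suppose that $\ell_t$ proposes to $r$ at price $p$. For $k<s<t$, let $I_s$ indicate that $\ell_s$ proposed to $r$. Let $P_s$ be the price of the proposal made by $\ell_s$, to any right vertex, or $0$ if it made none. If we also condition on $S_s$, then $\ell_s$ is uniform in $S_s$. At most one member of $S_s$ is matched to $r$ in $\sfM(S_s)$, and the prices obey \eqref{eq:rule}. Hence $I_s+P_s/C$ has mean at most $2/s$.

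The proposal of $\ell_t$ is refused only if $r$ is taken or too little budget is left. In either case
\[
\frac pC+\sum_{s=k+1}^{t-1}\Big(I_s+\frac{P_s}{C}\Big)\ge1 .
\]
By Markov's inequality, this has probability at most $p/C+h_t$.

Let $g_t$ be the value added to $\out$ at time $t$. Averaging over $\ell_t\in S_t$ and using \eqref{eq:rule} again,
\begin{align*}
\bbE\{g_t\mid S_t\}
&\ge\frac1t\sum_{e\in\sfM(S_t)}v(e)\Big(1-h_t-\frac{p_{S_t}(e)}{C}\Big)\\
&\ge\frac{(1-h_t)\,v(\sfM(S_t))-\vm}{t}.
\end{align*}
Restricting an optimal solution for $L$ to $S_t$ shows that $\bbE\{\OPT(S_t)\}\ge(t/n)\OPT$. The hypothesis on the rule therefore gives
\begin{equation}\label{eq:step}
\bbE\{g_t\}\ge(1-h_t)\frac{\alpha\,\OPT}{n}-\frac{(1+\beta)\vm}{t}.
\end{equation}
Finally, by \eqref{eq:harmonic} and $3(n-k)\ge n-2$,
\begin{align*}
\sum_{t=k+1}^n(1-h_t)&=(n-k)-2\sum_{s=k+1}^n\frac{n-s}{s}\\
&=3(n-k)-2n\sum_{s=k+1}^n\frac1s\ \ge\ \rho n-2 .
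\end{align*}
Summing \eqref{eq:step} over $t$, and using \eqref{eq:harmonic} and $\OPT/n\le\vm$, proves the lemma.
\end{proof}

For knapsack we use the rule \textsc{Prefix}. It sorts $S$ by nondecreasing ratio of weight to value, returns the longest prefix of total weight at most $C$, and prices each item at its weight.

\begin{theorem}\label{thm:knapsack}
On every knapsack instance, \textsc{Repeat} with the rule \textsc{Prefix} respects the capacity, and in random order
\[
\bbE\{v(\out)\}\ge\rho\,\OPT-3\vm\ge\frac{\OPT}{5.29}-3\vm .
\]
It is $2\eu$-competitive whenever $\vm\le10^{-3}\,\OPT$, and in particular under Assumption~\ref{ass:large}.
\end{theorem}

\begin{proof}
Prices are weights, so Remark~\ref{rem:feasible} gives the capacity constraint. A fractional optimum for $S$ consists of the chosen prefix and a fraction of at most one more item. Thus Lemma~\ref{lem:online} applies with $\alpha=\beta=1$. The last claim follows from $\rho-0.003>0.186>1/(2\eu)$.
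\end{proof}

{\it Discussion:} Lemma~\ref{lem:online} uses nothing about the prices except \eqref{eq:rule}. They may therefore be payments to strategic bidders as well as weights. What remains is to find an offline rule whose prices give the right incentives.

\section{Truthful Budgeted Bipartite Matching}

Now $G$ is an arbitrary bipartite graph. As in \cite{Vaze}, the cost of a left vertex is private and its bid is the only thing it can misreport. Its utility is its payment minus its true cost if it is matched, and $0$ otherwise. In the algorithm, $c(\ell)$ denotes the bid. In the bounds on value, bids equal costs.

Our offline rule, \textsc{Scan}, builds a greedy matching in which each left vertex receives at most one offer. Since the offers may add up to more than $C$, it then drops the earliest edges.

\begin{algorithm}
\caption{\textsc{Scan}}\label{alg:scan}
\begin{algorithmic}[1]
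\State {\bf Input:} $S\subseteq L$ with its edges and bids, and $C$
\State $A\gets$ empty list
\For{each edge $e=(\ell,r)$, $\ell\in S$, by nonincreasing value}
  \If{$\ell$ has had no offer and $r$ is free in $A$}
    \State Offer $\ell$ the price $p_S(e)=\dfrac{2C}{3}\cdot\dfrac{v(e)}{v(A)+v(e)}$
    \State If $c(\ell)\le p_S(e)$, append $e$ to $A$
  \EndIf
\EndFor
\State $\sfM(S)\gets$ longest suffix of $A$ with total price at most $C$
\end{algorithmic}
\end{algorithm}

The output is a matching and satisfies \eqref{eq:rule} by construction. Let
\[
\alpha_0=\tfrac27\big(1-\eu^{-3/2}\big)=0.221962\ldots
\]

\begin{lemma}\label{lem:scan}
For every $S\subseteq L$, \textsc{Scan} satisfies
\[
v(\sfM(S))\ge\alpha_0\,\OPT(S)-\tfrac32\vm .
\]
\end{lemma}

\begin{proof}
Let $A$ be the final list, let $W=v(A)$, and let $x$ attain $\OPT(S)$. Call an edge $e$ \emph{blocked} if it shares an endpoint with some $f\in A$ with $v(f)\ge v(e)$, where $f=e$ is allowed. The edges meeting a given $f$ have total $x$-mass at most $2$. So the blocked edges contribute at most $2W$ to $\OPT(S)$.

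Suppose that $e=(\ell,r)$ is not blocked. Then $r$ was free when $e$ was scanned, so $\ell$ received its offer at $e$ or earlier, on an edge $f$ with $v(f)\ge v(e)$. The edge $f$ was not appended, since it would block $e$. Hence
\[
c(\ell)>p_S(f)\ge\frac{2C}{3}\cdot\frac{v(e)}{W+\vm}.
\]
As $x$ has total cost at most $C$, the unblocked edges contribute at most $\frac32(W+\vm)$. Adding the two contributions,
\begin{equation}\label{eq:W}
W\ge\tfrac27\,\OPT(S)-\tfrac37\vm .
\end{equation}

We next show that
\begin{equation}\label{eq:suffix}
v(\sfM(S))\ge(1-\eu^{-3/2})W-\vm .
\end{equation}
This is clear if no edge is dropped. Otherwise, let $f$ be the last dropped edge, and let $D$ be the total value of the edges before $f$ in $A$. Then $v(\sfM(S))\ge W-D-\vm$, so it suffices to prove $D\le\eu^{-3/2}W$. We may assume $D>0$. An edge that raises the value of the list from $y>0$ to $z$ has price
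\[
\frac{2C}{3}\cdot\frac{z-y}{z}\le\frac{2C}{3}\ln\frac zy .
\]
The prices of $f$ and the later edges add up to more than $C$. Telescoping gives $C<\frac{2C}{3}\ln(W/D)$, as required.

The lemma follows from \eqref{eq:W} and \eqref{eq:suffix}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:matching}
\textsc{Repeat} with the rule \textsc{Scan} is deterministic and runs in polynomial time. For every instance and arrival order it is truthful, pays each matched vertex at least its bid, and pays at most $C$ in total. In random order,
\[
\bbE\{v(\out)\}\ge\rho\alpha_0\,\OPT-2\vm\ge\frac{\OPT}{23.83}-2\vm .
\]
It is $24$-competitive whenever $\vm\le10^{-4}\,\OPT$, and in particular under Assumption~\ref{ass:large}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scan}, Lemma~\ref{lem:online} applies with $\alpha=\alpha_0$ and $\beta=3/2$. Here $2\alpha_0+5/4<2$ and $\rho\alpha_0>0.041966>1/23.83$. The ratio $24$ follows from $0.041966-0.0002>1/24$.

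Each arrival requires one sort and one pass over the edges. The budget is respected by Remark~\ref{rem:feasible}, and each payment covers the bid by Line 6 of \textsc{Scan}. Truthfulness is Lemma~\ref{lem:truth} below.
\end{proof}

\begin{lemma}\label{lem:truth}
Under \textsc{Repeat} with the rule \textsc{Scan}, bidding its true cost maximizes the utility of every left vertex, whatever the arrival order and the other bids.
\end{lemma}

\begin{proof}
Fix the order and all bids except that of $\ell_t$. The outcome for $\ell_t$ is settled at time $t$, and nothing before that time depends on its bid. If $t\le k$, it is never matched.

If $t>k$, the scan of $S_t$ reads the bid of $\ell_t$ at most once, to compare it with its only offer. So the bid affects neither whether an offer is made nor its edge $e$ and price $p$. Without an offer, or with a bid above $p$, the vertex stays unmatched. All bids at most $p$ lead to the same list $A$, the same suffix, and the same result in Line 8 of \textsc{Repeat}.

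Thus either $\ell_t$ is unmatched whatever it bids, or it is matched along $e$ and paid $p$ exactly when its bid is at most $p$. In both cases a true bid is optimal.
\end{proof}

{\it Discussion:} A threshold learned from a sample is correlated with the vertices still to come, and much of the analysis in \cite{Vaze} deals with this dependence. Here the prices at time $t$ are a function of the set $S_t$, which includes the newcomer, so symmetry does that work. Including the newcomer is harmless for incentives because its bid serves only to accept or decline one offer.

\section{Conclusions}

One online lemma and two elementary offline rules give the ratios $2\eu$ for knapsack and $24$ for truthful budgeted matching in large markets with random arrivals. The algorithms are deterministic, the benchmark is the fractional optimum, and the loss due to large values is an additive $O(\vm)$. We have chosen the constants for a short proof and do not claim that they are optimal.

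\appendices

\section{The Original Knapsack Algorithm}

The appendices are not used in the proofs above. They explain why we replaced the algorithms of \cite{Vaze}.

Both of those algorithms begin by observing a sample. On it they find the largest $\gamma$ such that the greedy matching $\sfM_\gamma$ on the edges with $c(\ell)/v(e)\le\gamma$ satisfies $\gamma\,v(\sfM_\gamma)\le C$. The knapsack algorithm $\mathsf{ON}$ samples $t=\lfloor n/\eu\rfloor$ items. It accepts a later item only if some item of $\sfM_\gamma$ has both a larger weight and a larger ratio of weight to value.

The analysis assumes that, of two arriving items, the one with the larger ratio is the heavier with probability $1/2$. Since the order is the only randomness in the input, we read this as a condition on a uniformly random pair of items.

Let $m$ be even and $C=4m$. Take $m$ \emph{good} items with distinct weights $w\in(1,2)$ and values $w^2$. Add $m$ \emph{poor} items of value $1/(8m)$ with distinct weights, half in $(1/2,1)$ and half in $(2,3)$. Good items have ratios below $1$, and poor items have ratios above $4m$. The item with the larger ratio is the heavier in no good pair, in every poor pair, and in half of the mixed pairs. So the assumption holds exactly. The market is large as $m\to\infty$, since $\vm<4$ and $\OPT\ge m$.

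Suppose that the sample contains a good item. Its good items then have total value $V\in(1,4m)$, so $\gamma=4m/V$ and $\sfM_\gamma$ consists of exactly these items. No item is both lighter than a good item and of smaller ratio, so $\mathsf{ON}$ accepts nothing. The sample misses all good items with probability at most $2^{-t}$, and all items together are worth less than $5m$. Hence the expected value of $\mathsf{ON}$ is at most $5\cdot2^{-t}\,\OPT$.

\section{The Original Matching Algorithm}

The algorithm \textsc{ON-truth} of \cite{Vaze} samples a $\mathrm{Binomial}(n,1/2)$ number of vertices. Consider a later vertex $\ell$ with a single edge $e=(\ell,r)$, where $r$ is free and $c(\ell)/v(e)\le\gamma$. It is accepted if $\sfM_\gamma$ has an edge at $r$ with value at most $v(e)$ and bid at least $c(\ell)$. It is then paid $\gamma\,v(e)$.

Let $m$ be even and $C=m$. Give each of $m$ right vertices $r_i$ two neighbours of its own, $a_i$ and $b_i$. Vertex $a_i$ has value $1$ and bid $1$. Vertex $b_i$ has value $2$, and bids $1/2$ for $i\le m/2$ and $1$ otherwise. Then $\OPT=2m$ and $\vm=2$. Among pairs of edges with different values, the more valuable edge has the strictly smaller bid exactly half of the time, as Assumption~2 of \cite{Vaze} requires.

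With positive probability the sample is $\{a_1,\dots,a_m\}$. Then $\gamma=1$, and every $b_i$ is accepted and paid $2$, for a total of $2C$. The budget argument in \cite{Vaze} bounds the sum of the accepted bids, which can be smaller than the sum of the payments.

\end{document}
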